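# Limits of efficient synchronization tests for nonlinearly coupled directed networks of Chua oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how conservative an efficient synchronization test must be for a directed network of $N$ Chua oscillators. The oscillators have three equilibria each and interact through their first coordinates by an odd function in a sector $[k_1,\rho k_1]$. For every fixed $\rho>1$ and $\delta\in(0,1)$, the critical value of $k_1$ for global synchronization is NP-hard to approximate within the factor $\exp(N^{1-\delta})$. This remains true for smooth couplings whose slope stays in $[k_1,\rho k_1]$. Unless P = NP, every polynomial-time sufficient condition therefore loses more than this factor on some graphs. A closed-form condition loses at most $\exp(O(N\ln N))$, so the power of $N$ is optimal.

## 1. Introduction

Synchronization of chaotic systems is of interest in communications, laser physics and biology, and the Chua circuit is a standard test case. A coupling device is rarely exactly linear, and often only a sector containing its characteristic is known. One would like to compute, from the sector and the graph, how strong the coupling has to be.

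Graph-spectral conditions for resistively coupled oscillators were given by Wu and Chua (1995), and input-output conditions by Scardovi et al. (2010). Feketa et al. (2019) considered Chua oscillators with sector-bounded coupling on an arbitrary graph and proposed an eigenvalue test for an auxiliary matrix. More recently, passivity conditions for nonlinear coupling have been derived for digraphs (Yue and Zelazo, 2025) and for heterogeneous undirected networks (Su et al., 2026). These conditions are sufficient only, and they leave open how close to necessary an efficient condition can be.

Robust stability of general uncertain linear systems is NP-hard to decide (Nemirovskii, 1993; Braatz et al., 1994), and its margin is hard to approximate (Fu, 1997). NP-hardness is also known for stable equilibria of weighted Kuramoto networks (Taylor, 2015) and for dissensus in weighted-median dynamics (Mei et al., 2022). The closest result is that of Blondel and Olshevsky (2014), who reduced 3-SAT to consensus under switching between two stochastic matrices. Their view of disagreement as two walks that avoid each other is used below. In their problem, switching removes arcs. Here the graph is fixed, unweighted and strongly connected, and all arcs carry the same almost linear function. A large gain always synchronizes such a network, and only the size of that gain is in question.

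In this paper a Boolean formula is converted into a directed network and a gain $K$. If the formula is unsatisfiable, every coupling in the sector synchronizes the network once $k_1\ge K$. If it is satisfiable, some smooth increasing coupling fails even at $k_1=K\exp(N^{1-\delta})$. To the best of my knowledge, no hardness result was previously known for this problem.

Section 2 introduces the model and the critical gain. The construction and the main theorem are developed in Section 3. Section 4 draws the consequences for synchronization tests, and Section 5 lists open questions.

## 2. Problem Statement

Let $\Gamma$ be a digraph on $N\ge2$ nodes with adjacency entries $\alpha_{ij}\in\{0,1\}$, $\alpha_{ii}=0$. An arc $i\to j$ means $\alpha_{ij}=1$, so that node $i$ reads node $j$. The graph is *rooted* if some node can be reached from all nodes. As in Feketa et al. (2019), consider

$$
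\begin{aligned}
\dot z_i&=\alpha\big(-z_i+\zeta_{i,1}-f(z_i)\big)-\sum_j\alpha_{ij}k(z_i-z_j),\\
\dot\zeta_i&=\begin{bmatrix}1\\0\end{bmatrix}z_i+A_0\zeta_i,\qquad A_0=\begin{bmatrix}-1&1\\-\beta&-\gamma\end{bmatrix},
\end{aligned}\tag{1}
$$

where $f(z)=az+\frac12(b-a)(|z+1|-|z-1|)$, $\alpha,\beta>0$, $\gamma\ge0$ and $a<b<0$. The matrix $A_0$ is Hurwitz. The results also hold if $a$ and $b$ are interchanged in $f$, which is the more common convention.

**Assumption 1.** The coupling $k$ is odd and locally Lipschitz, and $0<k_1\le k(e)/e\le k_2$ for $e\neq0$.

**Assumption 2.** $|b|<\beta/(\beta+\gamma)<|a|$.

Eliminating $\zeta_i$ shows that the equilibria of (1) correspond to the solutions of

$$
\sum_j\alpha_{ij}k(z_i-z_j)=H(z_i),\qquad H(z)=-\alpha\Big(\frac{\beta z}{\beta+\gamma}+f(z)\Big).\tag{2}
$$

Assumption 2 says that a single oscillator has three equilibria. They correspond to the zeros $0,\pm z^\circ$ of $H$, where $z^\circ>1$. Near one of these zeros, denoted $z^*$, the function $H$ is affine with slope

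$$\nu=\alpha\big(|a|-\beta/(\beta+\gamma)\big)>0 .$$

The network *synchronizes* if all differences between node states tend to zero for every initial condition. For fixed $\rho>1$, the *critical gain* $K^*(\Gamma)$ is the infimum of all $K$ such that (1) synchronizes whenever Assumption 1 holds with $k_1\ge K$ and $k_2=\rho k_1$. The question is how accurately $K^*(\Gamma)$ can be bounded in polynomial time.

## 3. Conditions for Synchronization and for Its Loss

Fix the oscillator, constants $1<\sigma\le\rho$, and $\delta\in(0,1)$. Constants in $O(\cdot)$ depend only on these data.

### 3.1 Synchronization from overlapping walks

An *admissible walk* is a continuous-time Markov chain that jumps along each arc at a measurable, time-dependent rate in $[1,\rho]$. It is a continuous-time relative of the biased walks of Azar et al. (1996).

Call $\Gamma$ *$(T,\eta)$-mixing* if, for all such rates and any two starting nodes, some node is occupied at time $T$ with probability at least $\eta$ by each of the two walks. Put

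$$
g(t)=[\exp(A_0t)]_{11},\qquad \Lambda=\alpha\Big(\max\{|1+a|,|1+b|\}+\int_0^\infty|g|\,dt\Big).
$$

**Lemma 3.** *Let $\Gamma$ be $(T,\eta)$-mixing, and let Assumption 1 hold with $k_2\le\rho k_1$ and $k_1>\Lambda T/\eta$. Then (1) synchronizes exponentially. For $k(e)=k_1e$, mixing is needed only for unit rates.*

*Proof.* Solutions exist for all time because the right-hand side grows at most linearly. Along a solution, $\dot z=-k_1L(t)z+D$, where $D_i=\alpha(-z_i+\zeta_{i,1}-f(z_i))$. Here $L(t)$ is the Laplacian with weights

$$\frac{k(z_i-z_j)}{k_1(z_i-z_j)}\in[1,\rho],$$

taken to be $1$ when $z_i=z_j$. After reversing and rescaling time, the transition matrix of $-k_1L(t)$ is that of an admissible walk.

Write $\operatorname{osc}z=\max_iz_i-\min_iz_i$. A stochastic matrix in which any two rows are both at least $\eta$ in some column contracts $\operatorname{osc}$ by the factor $1-\eta$ (Dobrushin, 1956). With $\pi(t)=(1-\eta)^{\lfloor k_1t/T\rfloor}$, this gives

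$$
\operatorname{osc}z\le\pi\operatorname{osc}z(0)+\pi*\operatorname{osc}D,\qquad\int_0^\infty\pi\,dt=\frac{T}{k_1\eta}.
$$

Up to an exponentially decaying term,

$$
\operatorname{osc}D\le\alpha\max\{|1+a|,|1+b|\}\operatorname{osc}z+\alpha|g|*\operatorname{osc}z .
$$

Hence $\operatorname{osc}z$ is bounded by an exponentially decaying term plus $\Pi*\operatorname{osc}z$. The kernel $\Pi\ge0$ decays exponentially and has integral $\Lambda T/(k_1\eta)<1$. For small $\mu>0$ the integral of $\exp(\mu t)\Pi(t)$ is still below one, so $\exp(\mu t)\operatorname{osc}z(t)$ is bounded. The differences $\zeta_i-\zeta_j$ decay because $A_0$ is Hurwitz. □

Suppose all out-degrees are at most $\Delta$, and put $\tau=1/(\rho\Delta)$ and $p_0=1/(3\rho\Delta)$. In an interval of length $\tau$, staying put and making exactly one prescribed jump each have probability at least $p_0$. Thus, if a path of length at most $d$ leads from $i$ to $j$, then

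$$
\Pr\{\text{at } j \text{ at time } t+d\tau\mid\text{at } i \text{ at time } t\}\ge p_0^{\,d}.\tag{3}
$$

### 3.2 The network of a Boolean formula

Let $\mathcal F$ be a formula with $n$ variables and $m$ clauses of three literals each, repetitions allowed. Deciding satisfiability is NP-complete (Karp, 1972). It may be assumed that $\mathcal F$ contains the clause $\xi\vee\neg\xi\vee\neg\xi$ for every variable $\xi$.

Choose an integer $Q\ge2(n+2m)+4$. It is also taken larger than a constant depending only on the fixed data, so that the estimates below hold. Set

$$
r=\lceil15/\delta\rceil,\quad \ell=Q^r,\quad W=Q^6,\quad h=\ell Q^2,\quad R=4\lceil\rho\rceil Q,\quad K=2^{\ell Q^3}.
$$

A *$q$-fold arc* $x\Rightarrow y$ consists of $q$ new *relay* nodes, each with an arc from $x$ and an arc to $y$. The network is built from four components.

**Branch.** A branch of type $q\in\{3,\dots,Q-2\}$ leads from a centre $c$ to an input $X$. It has new nodes $y_1,\dots,y_\ell$ and the arc $c\to y_1$. Put $y_{\ell+1}=X$. For each $j\le\ell$ it also contains:

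- a $q$-fold arc $y_j\Rightarrow c$;
- a chain $w_0=c,\,w_1,\dots,w_{Q-1},\,w_Q=y_{j+1}$, whose inner nodes are new and have arcs to both chain neighbours;
- the arc $y_j\to w_{q+1}$.

**Block.** A block is a centre with two branches of different types. Its two inputs are not counted among its nodes.

**Selector.** A selector $S(X,Y)$ with types $(q,q')$ consists of $W^2$ blocks with centres $c_{ij}$, $0\le i,j<W$. The type-$q$ branch of $c_{ij}$ leads to $c_{i+1,j}$, and its type-$q'$ branch leads to $c_{i,j+1}$. Here $c_{Wj}=X$ and $c_{iW}=Y$. The *output* is $c_{00}$.

**Store.** The store of a node $v$ consists of $v_1=v$, new nodes $v_2,\dots,v_h$, and, for each $j<h$, the arc $v_{j+1}\to v_j$ and an $R$-fold arc $v_j\Rightarrow v_h$. The relays belong to the store.

The graph $\Gamma$ has $2n+2$ *terminals*: the literals and two *hubs* $o_+,o_-$. Each terminal has a store. The terminals are joined as follows.

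- For each variable $\xi$, the node $\xi$ has an arc to the output of a selector $S(o_+,o_-)$. The node $\neg\xi$ has an arc to the output of a selector $S(o_-,o_+)$.
- For each clause $\xi_1\vee\xi_2\vee\xi_3$, the hub $o_+$ has an arc to the output of $S(S(\xi_1,\xi_2),\xi_3)$. The hub $o_-$ has an arc to the output of $S(S(\neg\xi_1,\neg\xi_2),\neg\xi_3)$.

The selectors form $n+2m$ mirror pairs. Both members of a pair receive the same ordered pair of types, and different pairs receive disjoint types. Exchanging the hubs and negating all literals then extends to an automorphism of $\Gamma$, the *mirror map*.

Each hub reaches every literal and each literal reaches both hubs. Every other node lies on a path between terminals, so $\Gamma$ is strongly connected. Its out-degrees are at most $\Delta=R+Q$. There are at most $Q$ selectors, and a block has at most $4\ell Q$ nodes. Therefore

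$$
N\le5\ell Q^{14}\le Q^{r+15},\qquad N^{1-\delta}\le\ell.\tag{4}
$$

For an odd increasing bijection $\varphi$ of $\mathbb R$, write

$$\Phi_i(z)=\sum_j\alpha_{ij}\varphi(z_i-z_j).$$

A configuration of a block is *force-free* if $\Phi_i=0$ at all its nodes. Measure values relative to the centre. In a force-free branch the relays have value $0$ and each chain is equally spaced. The value $y\ge0$ at $y_j$ therefore gives the value

$$
G_q(y)=\frac{Q}{q+1}\Big(y+\varphi^{-1}\big(q\varphi(y)\big)\Big)\tag{5}
$$

at $y_{j+1}$. The map $G_q$ is an increasing bijection of $[0,\infty)$.

Given input values $z_X,z_Y$, choose $y\ge0$ with

$$G_q^\ell(y)+G_{q'}^\ell(y)=|z_X-z_Y|,$$

where powers denote iterates. Place the centre between the inputs with

$$
|z_c-z_X|=G_q^\ell(y),\qquad|z_c-z_Y|=G_{q'}^\ell(y).\tag{6}
$$

The first nodes of the two branches then lie at distance $y$ on opposite sides of $c$, so $\Phi_c=0$. This is a force-free configuration with all values between $z_X$ and $z_Y$.

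For linear $\varphi$, (5) gives $G_q(y)=Qy$ for every type. The centre is then the mean of the two inputs. By the symmetry of the array, the same holds for the output of a selector. Equivalently, a walk with unit rates started at the output leaves through each of the two inputs with probability $1/2$.

### 3.3 Walks on the network

**Lemma 4.** *There are $T_2\ge1$ and $p>0$ with $\ln(T_2/p)=O(\ell Q^2\ln Q)$ such that every admissible walk has the following properties over any interval of length $T_2$.*

*(a) From any node, some terminal is occupied at the end with probability at least $p$. For a start in a store, this holds for the terminal of that store.*

*(b) Let the walk start at a terminal, and fix an arc from it to a selector. Some terminal that is an input of this selector, or of the selector nested in it, is occupied at the end with probability at least $p$.*

*(c) For unit rates and a start at a literal, $o_+$ is occupied at the end with probability at least $p$.*

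*Proof.* Every node of a block is within $d=\ell Q+2$ arcs of an input. By (3), the expected time to leave a block is at most $dp_0^{-d}$. Before reaching a terminal the walk visits at most $4W$ blocks, each once. By Markov's inequality it reaches a terminal within time

$$T_1=16Wdp_0^{-d}$$

with probability at least $3/4$. Note that $\ln T_1=O(\ell Q\ln Q)$.

Now let the walk start in a store. At $v_j$ with $j<h$, the next jump goes to a node other than a relay with probability at most $\rho Q/R\le1/4$. Hence the walk reaches $v_h$ before leaving the store with probability at least $3/4$.

After a visit to $v_h$, leaving before the next visit requires $h-1$ consecutive non-relay jumps. The node $v_h$ is entered only from relays, so its expected number of visits in time $T_1$ is at most $1+\rho T_1$. The probability of leaving the store within time $T_1$ is thus at most

$$
\tfrac14+(1+\rho T_1)4^{1-h}\le\tfrac12 .
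$$

Every node of a store is within $h$ arcs of its terminal. Put

$$T_2=\tau+T_1+h\tau,\qquad p=\frac{p_0^{\,h+1}}{3Q}.$$

During the first part of the interval, require the walk to stay put in case (a), and to take the arc to the selector in cases (b) and (c). This has probability at least $p_0$.

At the end of the second part, with probability at least $3/8$, the walk lies in the first store that it has occupied during that part. During the third part it moves to the terminal of this store with probability at least $p_0^h$. There are at most $Q$ terminals, so (a) and (b) follow.

In case (c), the hub $o_+$ is the first terminal reached, and is reached within time $T_1$, with probability at least $3/4-1/2$. The total probability is at least $p_0^{h+1}/8\ge p$. □

**Lemma 5.** *The expected time for an admissible walk to reach a hub is at most $\theta=2T_2/p^2$. If $\mathcal F$ is unsatisfiable, then $\Gamma$ is $(3T_2,p^3)$-mixing. For unit rates this mixing property holds for every $\mathcal F$.*

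*Proof.* By (a) and (b), from any start some hub is occupied at time $2T_2$ with probability at least $p^2$. Repeating this trial gives the bound $\theta$.

Consider two walks. If the same hub serves for both, then (a) gives the required overlap at time $3T_2$.

Otherwise one walk has the hub $o_+$ and the other has $o_-$. Let $\mathcal X_+$ and $\mathcal X_-$ be the sets of literals that the respective walks occupy at time $3T_2$ with probability at least $p^3$. By (b), $\mathcal X_+$ contains a literal of every clause, and $\mathcal X_-$ contains the negation of a literal of every clause. In particular, $\mathcal X_-$ contains $\xi$ or $\neg\xi$ for every variable.

If the two sets were disjoint, $\mathcal X_+$ would contain no complementary pair, and making its members true would satisfy $\mathcal F$. For unsatisfiable $\mathcal F$ they therefore intersect.

For unit rates, (a) and (b) show that some literal is occupied at time $2T_2$ with probability at least $p^2$. Then (c) gives overlap at $o_+$. □

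### 3.4 Coupling from a satisfying assignment

Let $\mathcal F$ be satisfiable, and fix a satisfying assignment. In each mirror pair declare one type *open* and the other *closed*, subject to two rules:

- In the selector read by a true literal, the open branches lead to $o_+$.
- From each clause output read by $o_+$, the open branches lead to a true literal.

Any remaining choices are arbitrary.

Put $\varepsilon=Q^{-2}$ and $\Theta=Q\exp(3\varepsilon/2)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\psi$ be the sum of the translates, by integer multiples of $\ln\Theta$, of

$$
\varepsilon\chi(4Qs)-\varepsilon\sum_{q\text{ closed}}\chi\big(4Q(s-\ln q)\big).
$$

The points $0,\ln3,\dots,\ln(Q-2),\ln\Theta$ are at least $1/Q$ apart. The bumps are therefore disjoint, $|\psi|\le\varepsilon$ and $|\psi'|=O(1/Q)$. Define

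$$
\varphi_\omega(e)=\sqrt\sigma\,e\,\exp\big(\omega\psi(\ln|e|)\big),\qquad\varphi_\omega(0)=0,\qquad0\le\omega\le1 .
$$

These functions are odd, their slopes lie in $[1,\sigma]$, and $\varphi_0$ is linear.

**Lemma 6.** *Let $\varphi=\varphi_1$, and let $X$ be the input of the open branch of a block. The configuration (6) satisfies*

$$|z_c-z_X|\le\kappa|z_X-z_Y|,\qquad\kappa=\Theta\exp(-\varepsilon\ell/2).$$

*Proof.* For $y>0$ write $s=\ln y$ and $\varphi^{-1}(q\varphi(y))=qy\exp(t)$. Then

$$
t=\psi(s)-\psi(s+\ln q+t),\qquad|t|\le2\varepsilon,\qquad G_q(y)=Qy\,\frac{1+q\exp(t)}{1+q}.
$$

Let $q$ be open. If $\psi(s)\le0$, then $t\le\varepsilon$. If $\psi(s)>0$, then $s+\ln q+t$ is within $1/(2Q)$ of $\ln q$ modulo $\ln\Theta$. There $\psi$ vanishes, so again $t\le\varepsilon$. Hence

$$G_q^\ell(y)\le(Q\exp\varepsilon)^\ell y.$$

Let $q'$ be closed, and let $y$ be an integer power of $\Theta$. Then $\psi(s)=\varepsilon$. Since $2\varepsilon\le1/(8Q)$, also $\psi(s+\ln q'+t)=-\varepsilon$, so $t=2\varepsilon$. Convexity of the exponential and $q'\ge3$ give

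$$
G_{q'}(y)\ge Qy\exp\Big(\frac{2\varepsilon q'}{q'+1}\Big)\ge\Theta y .
$$

By monotonicity, $G_{q'}^\ell(y)\ge\Theta^{\ell-1}y$ for all $y>0$. The ratio of the two distances in (6) is thus at most $(Q\exp\varepsilon)^\ell/\Theta^{\ell-1}=\kappa$. □

A comparison principle will be used for each $\varphi_\omega$. Let $I$ be the set of nodes other than the hubs, let $J\subset I$, and let $E\ge0$. Suppose $z\ge z'$ at all nodes outside $J$ that are read from $J$. Then

$$
\Phi_i(z)\ge\Phi_i(z')-E\ \text{ on }J\quad\Longrightarrow\quad z\ge z'-\theta E\ \text{ on }J.\tag{7}
$$

Indeed, $\Phi(z)-\Phi(z')=L(z-z')$ for a Laplacian $L$ with constant weights in $[1,\sigma]$. By Lemma 5, the corresponding walk leaves $J$ in expected time at most $\theta$. Dynkin's formula then gives (7).

**Lemma 7.** *Let $k_1\in[K,K\exp\ell]$ and $\lambda=\nu/k_1$. There are $\omega\in[0,1]$ and a vector $z$ with $z_{o_\pm}=\pm1$ and $\|z\|_\infty\le2$ such that $\Phi(z)=\lambda z$ for $\varphi=\varphi_\omega$.*

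*Proof.* The choice of parameters gives

$$
\exp(-\ell Q^3)\le\lambda\le\theta\lambda\le\exp(-\ell Q^3/2),\qquad 4\theta\lambda\le\kappa\le16^{-3}\exp\Big(-\frac{\ell}{3Q^2}\Big).\tag{8}
$$

*Reduction to one equation.* Fix the hub values $\pm1$. By (7), the continuous map $z_I\mapsto\Phi_I(z)-\lambda z_I$ multiplies distances in the maximum norm by at least $1/\theta-\lambda>0$. It is therefore injective with closed range. Its range is also open, by invariance of domain. Hence there is a unique solution $z=z(\omega)$ of $\Phi_I(z)=\lambda z_I$, and the same distance estimate shows that it is continuous in $\omega$.

Comparison with the constants $\pm1$ gives $\|z\|_\infty\le1+\theta\lambda\|z\|_\infty$, so $\|z\|_\infty\le2$. By uniqueness and oddness, the mirror map changes the sign of $z$. It thus suffices to find a zero of

$$
\Xi(\omega)=\Phi_{o_+}(z(\omega))-\lambda .
$$

*The case $\omega=0$.* The solution $z^0$ of $\Phi_I(z^0)=0$ equals $1$ on the store of $o_+$. It vanishes at all literals and clause outputs, because selectors take means. Thus $\Phi_{o_+}(z^0)=\sqrt\sigma\,m\ge1$. By (7), $\|z-z^0\|_\infty\le2\theta\lambda$, and so

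$$\Xi(0)\ge1-2\sigma\Delta\theta\lambda-\lambda>0.$$

*The case $\omega=1$.* Put $u_i=\max\{1-z_i,0\}\le3$. First it is shown that every block with open input $X$ and closed input $Y$ satisfies

$$
u_c\le2u_X+2\kappa u_Y.\tag{9}
$$

Let $z'$ be the force-free configuration with the same input values. Lemma 6 gives $1-z'_c\le u_X+\kappa u_Y$, and (7) gives $z\ge z'-2\theta\lambda$ on the block.

If both inputs are at least $1/2$, then $z\ge0$ on the block. So $\Phi_i(z)\ge0$ there, and (7) with $E=0$ gives $z\ge z'$. Otherwise $u_X+u_Y\ge1/2$, and (8) gives $2\theta\lambda\le\kappa(u_X+u_Y)$. In both cases (9) follows.

Now iterate (9) through a selector. There are at most $4^W$ paths through its array, each with fewer than $2W$ steps. Let $X$ be the input to which the open branches lead. Every path to the other input uses $W$ closed branches, so

$$
u_{\rm output}\le16^W\big(u_X+3\kappa^W\big).\tag{10}
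$$

In particular, the output $o$ read by a true literal has $u_o\le3(16\kappa)^W\le1/2$. Compare $z$ with the constant $z_o$ on the store of this literal. A first application of (7) gives $z\ge0$ there, and a second, with $E=0$, gives $z\ge z_o$. Every true literal therefore has $u\le3(16\kappa)^W$. The same argument gives $z\ge1$ on the store of $o_+$.

At most two further applications of (10) bound $u$ at each clause output read by $o_+$ by $9(16^3\kappa)^W$. The arcs from $o_+$ into its store contribute nonpositive terms to $\Phi_{o_+}$. By (8),

$$
\Phi_{o_+}(z)\le9\sigma m\exp(-\ell Q^4/3)<\lambda .
$$

Hence $\Xi(1)<0$, and $\Xi$ has a zero in $(0,1)$. □

The main result now follows from the two parts of the construction.

**Theorem 8.** *Let Assumption 2 hold, and fix $1<\sigma\le\rho$ and $\delta\in(0,1)$. From a 3-SAT formula $\mathcal F$ one can compute in polynomial time a strongly connected digraph on $N$ nodes and a positive integer $K$, written in binary, with the following properties.*

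*(i) If $\mathcal F$ is unsatisfiable, then (1) synchronizes exponentially for every coupling satisfying Assumption 1 with $k_1\ge K$ and $k_2\le\rho k_1$.*

*(ii) If $\mathcal F$ is satisfiable, then for every $k_1\in[K,K\exp(N^{1-\delta})]$ there is an odd $C^\infty$ coupling with $k_1\le k'\le\sigma k_1$ for which (1) has a nonsynchronous equilibrium.*

*(iii) In both cases, every linear coupling $k(e)=k_1e$ with $k_1\ge K$ synchronizes (1).*

*Proof.* Take the least permitted $Q$. The graph and the number of digits of $K$ are then polynomial in the size of $\mathcal F$. Since $K>3\Lambda T_2/p^3$, parts (i) and (iii) follow from Lemmas 3 and 5.

For (ii), inequality (4) allows the use of Lemma 7. The function $\psi$ vanishes near every point congruent to $\ln2$ modulo $\ln\Theta$. Choose such a point below the logarithms of all nonzero distances $|z_i-z_j|$, and replace $\psi$ by zero to the left of it. The resulting function $\varphi$ is $C^\infty$, has slopes in $[1,\sigma]$, and still satisfies $\Phi(z)=\lambda z$.

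Choose $s>0$ so small that $H$ has slope $\nu$ on $[z^*-2s,z^*+2s]$. Put

$$k(e)=k_1s\,\varphi(e/s),\qquad \bar z_i=z^*+sz_i.$$

Then

$$
\sum_j\alpha_{ij}k(\bar z_i-\bar z_j)=k_1s\lambda z_i=\nu sz_i=H(\bar z_i).
$$

By (2) this is an equilibrium, and its first coordinates at the two hubs differ by $2s$. □

The components have distinct roles. A branch turns a small periodic variation of the slope into a large bias, by a resonance similar to mode locking. A selector amplifies this bias by majority vote. A store keeps a walk in place long enough that two walks cannot use the same literal at different times and so avoid each other. The selector width $W$ enters $\ln\theta$ only logarithmically but multiplies the exponent in (10), and this produces the gap.

### 3.5 Example

The first example of Feketa et al. (2019) has $\alpha=15.61$, $\beta=25.581$, $\gamma=0$, $a=-1.142$, $b=-0.715$ and sector ratio $4/3$. Assumption 2 reads $0.715<1<1.142$, so Theorem 8 applies with $\rho=4/3$ and, for instance, $\sigma=1.001$.

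Take the single clause $\xi\vee\neg\xi\vee\neg\xi$ and let $Q\to\infty$. This gives arbitrarily large networks that are synchronized by every linear coupling of gain at least $K$. Yet a smooth coupling whose slope varies by at most $0.1\%$ fails at a gain $\exp(N^{1-\delta})$ times larger. This statement needs no complexity assumption.

## 4. Limits of Efficient Synchronization Tests

Fix $\rho>1$. A *test* receives a rooted digraph and a rational $k_1>0$, and accepts or rejects. It is *sound* if acceptance implies synchronization for all couplings satisfying Assumption 1 with $k_2=\rho k_1$. It has *loss at most $C(N)$* if it accepts whenever $k_1>C(N)K^*(\Gamma)$.

**Corollary 9.** *Let Assumption 2 hold, and fix $\rho>1$ and $\delta\in(0,1)$.*

*(a) It is NP-hard to approximate $K^*(\Gamma)$ within the factor $\exp(N^{1-\delta})$. Unless P = NP, no sound polynomial-time test has loss at most $\exp(N^{1-\delta})$.*

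*(b) Unless NP = coNP, the same limit holds for sound tests that accept whenever there exists a certificate of polynomial length that can be verified in polynomial time.*

*(c) Some sound polynomial-time test has loss at most $\exp(O(N\ln N))$.*

*Parts (a) and (b) remain true if soundness and $K^*$ refer only to odd $C^\infty$ couplings with $k_1\le k'\le\rho k_1$.*

*Proof.* Apply Theorem 8 with $\sigma=\rho$ and with $\delta/2$ in place of $\delta$, taking $Q$ large. For either class of couplings, $K^*\le K$ if $\mathcal F$ is unsatisfiable, and $K^*\ge K\exp(N^{1-\delta/2})$ otherwise. This proves the hardness of approximation.

Run the test at an integer $k_1$ with

$$K\exp(N^{1-\delta})<k_1\le K\exp(N^{1-\delta/2}).$$

A sound test with the stated loss accepts exactly when $\mathcal F$ is unsatisfiable. This proves (a). In case (b) it places unsatisfiability in NP.

For (c), inequality (3) with $\Delta=d=N$ shows that every rooted digraph is $(1/\rho,(3\rho N)^{-N})$-mixing. By Lemma 3, the condition

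$$
k_1\ge\lceil\Lambda+1\rceil\,(3\lceil\rho\rceil N)^N\tag{11}
$$

is sound. It remains to show that $K^*\ge c/N$ for a constant $c>0$.

Let $z^0$ have one coordinate equal to $z^\circ$ and all others zero. Take a cube around $z^0$ of fixed small radius, so that it contains no constant vector and $H$ is affine in each coordinate. Let $L$ be the unweighted Laplacian. For linear coupling, (2) reads

$$z_i=z_i^0+k_1(Lz)_i/H'(z_i^0)$$

on this cube. Since $\|L\|_\infty\le2N$, the right-hand side maps the cube into itself for $k_1\le c/N$. Brouwer's theorem gives a nonsynchronous equilibrium. □

Part (a) applies to eigenvalue tests for any efficiently computable matrix. Part (b) applies to Lyapunov functions and matrix inequalities whenever their certificates have polynomial size and can be checked efficiently. Such methods can improve greatly on (11) for particular graphs. Under the stated complexity assumptions, however, none of them lowers the power of $N$ in the exponent of the worst-case loss.

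**Remark 10.** The criterion of Feketa et al. (2019) is not used above, and for some parameters it needs a correction. Its derivation bounds $\|\exp(A_0t)\|$ by $\exp(-\mu_0t)$, where $-\mu_0$ is the spectral abscissa of $A_0$. This bound can fail because $A_0$ need not be normal.

Take $\alpha=8$, $\beta=1$, $\gamma=3$, $a=-1/2$ and $b=-1/8$, so that $\mu_0=2$. Their two-oscillator condition $k_1>\alpha(|a|+1/\mu_0-1)$ then accepts every positive linear gain. But $H(z)=2z-3$ for $z\ge1$, so $(z_1,z_2)=(2,1)$ solves (2) for two mutually coupled oscillators with $k(e)=e$. This is why Lemma 3 uses $\int|g|$ in place of $1/\mu_0$.

## 5. Conclusion and Outlook

For Chua oscillators with three equilibria on rooted digraphs, and for any fixed sector ratio above one, the best worst-case loss of a polynomial-time synchronization test has been located. Unless P = NP, it exceeds $\exp(N^{1-\delta})$ for every $\delta\in(0,1)$, while $\exp(O(N\ln N))$ is attained. The obstruction is already present for smooth couplings with an almost constant slope.

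The construction uses directed, unbalanced graphs and an exponentially large reference gain $K$. The failing coupling depends on the formula, and its equilibrium is not claimed to be stable. It remains open whether a comparable obstruction holds on balanced graphs, for almost global synchronization, or for one prescribed coupling shape such as $3e+\arctan e$.
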